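# A short proof of convergence for feudal hierarchical reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feudal hierarchy, the high level learns in an environment that changes whenever the low-level policy does. Carvalho, Melo and Santos proved that high-level TD(0) and Q-learning nevertheless converge with probability 1 if the low-level policy converges. Their setting is finite and discounted, with rewards of bounded variance, geometric episode lengths and Robbins–Monro learning rates. Their proof invokes a general stochastic approximation theorem. We give a direct proof whose only probabilistic tool is the convergence of martingales bounded in $L^2$. Adding the tail of one convergent series to the learning error cancels the noise, and a few deterministic lines finish the argument.

## 1 Introduction

Feudal reinforcement learning [6] divides a task between an agent that chooses goals and an agent that pursues them. When both learn at once, the effect of choosing a goal drifts over time, so convergence theorems for a fixed Markov decision process (MDP) do not apply directly. Carvalho, Melo and Santos [3, Theorem 2] showed that, for finite discounted problems with the usual conditions on rewards and learning rates, the drift is harmless if the low-level policy converges. They reduce the claim to a lemma of Singh et al. [14], which carries most of the difficulty.

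In this work, we prove their theorem in full without that lemma or any other result from stochastic approximation. We (i) obtain continuity of the high-level model from a uniformly convergent series of polynomials; (ii) measure the sampling noise at the limiting value function, as Szepesvári and Littman [15] do, so that its variance is bounded by a constant; and (iii) cancel that noise by adding all of its future contributions to the current error, a form of the perturbed-state device [10]. Step (iii) removes the auxiliary learning process of the closest earlier proofs [15, 9], together with the separate convergence theorem that it needs.

## 2 Background

A finite MDP $M=(X,A,P,r,\gamma)$ has finite state and action sets, transition probabilities $P(y\mid x,a)$, mean rewards $r(x,a)$ and a discount factor $\gamma\in[0,1)$. Rewards may be unbounded, but their variances are bounded. We let $\sigma^2$ bound their second moments.

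Throughout, $\|\cdot\|$ is the maximum norm and $(PV)(x,a)=\sum_yP(y\mid x,a)V(y)$. The optimal action value function is the unique solution of the Bellman equation [12]

$$Q^*=r+\gamma PV^*,\qquad V^*(x)=\max_aQ^*(x,a).$$

Finding $Q^*$ is the *control* problem. Finding the value function of a given policy is the *prediction* problem. That function solves the Bellman equation of the one-action MDP obtained by averaging $r$ and $P$ over the policy.

## 3 Feudal hierarchies

We use the model of [3]. Fix a finite MDP $M$ and a finite set of goals $\Omega$, and write $Z=X\times\Omega$.

**Low-level Markov decision process.** A low-level policy $\pi$ assigns a distribution on $A$ to each pair $z=(x,\omega)\in Z$. An episode from $z$ starts at $x_0=x$ and keeps the goal $\omega$ fixed. At step $k$, the action $a_k$ is drawn from $\pi(\cdot\mid x_k,\omega)$, and $M$ returns a reward $\rho_k$ and a state $x_{k+1}$. The episode ends at a random time $\tau$. The low level's own rewards and learning algorithm play no part below.

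**Assumption 1.** *The time $\tau\in\mathbb N_0$ is independent of the trajectory and has a fixed law with $\mathbb E[\tau^2]<\infty$.*

The geometric law assumed in [3] is a special case.

**High-level Markov decision process.** From each episode, the high level observes

$$R=\sum_{k=0}^{\tau}\rho_k,\qquad Y=x_\tau .$$

It therefore faces the MDP $M^h(\pi)=(X,\Omega,P^h(\pi),r^h(\pi),\beta)$, where

$$P^h(\pi)(y\mid z)=\mathbb P(Y=y),\qquad r^h(\pi)(z)=\mathbb E[R].$$

The discount factor $\beta$, written $\gamma^h$ in [3], may be any number in $[0,1)$. Conditioning on $\tau$ and applying the Cauchy–Schwarz inequality gives, for all $\pi$ and $z$,

$$\mathbb E[R^2]\le\sigma^2\,\mathbb E[(\tau+1)^2]. \tag{1}$$

### 3.1 Example of a drifting high level

Take $X=\Omega=\{0,1\}$ and $\mathbb P(\tau=n)=(1-\gamma)\gamma^n$. Suppose the low level moves to the goal state with probability $p$ at each step and stays once there. Choosing goal $1$ in state $0$ then leads to state $1$ with probability $\gamma p/(1-\gamma+\gamma p)$. As the low level learns and $p$ grows, the same high-level decision has different consequences.

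## 4 Stability of feudal hierarchies

We need only the following part of [3, Theorem 1], which we prove anew.

**Theorem 1** (Stability). *Under Assumption 1, $P^h(\pi)$ and $r^h(\pi)$ are continuous functions of the low-level policy $\pi$.*

*Proof.* By the independence of $\tau$,

$$P^h(\pi)(y\mid z)=\sum_{n\ge0}\mathbb P(\tau=n)\,\mathbb P(x_n=y),\qquad r^h(\pi)(z)=\sum_{n\ge0}\mathbb P(\tau\ge n)\,\mathbb E[r(x_n,a_n)].$$

Both $\mathbb P(x_n=y)$ and $\mathbb E[r(x_n,a_n)]$ are finite sums over paths, hence polynomials in the entries of $\pi$. They are bounded in absolute value by $1$ and $\|r\|$, respectively. The weights sum to $1$ and $\mathbb E[\tau]+1$, so both series converge uniformly in $\pi$. ∎

## 5 Convergence of feudal hierarchical reinforcement learning

Let $\mathcal F_t$ be the history before the $t$-th high-level sample is drawn. The low-level policy $\pi_t$ and the learning rates $\alpha_t(z)\in[0,1]$ are $\mathcal F_t$-measurable. The reward and next-state samples $R_t(z)$ and $Y_t(z)$ are $\mathcal F_{t+1}$-measurable. Write $r_t=r^h(\pi_t)$ and $P_t=P^h(\pi_t)$.

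As in [3], the samples come from $M^h(\pi_t)$. Precisely, there is a constant $C$ such that, whenever $\alpha_t(z)>0$,

$$\mathbb E[R_t(z)\mid\mathcal F_t]=r_t(z),\qquad \mathbb E[R_t(z)^2\mid\mathcal F_t]\le C,\qquad \mathbb P(Y_t(z)=y\mid\mathcal F_t)=P_t(y\mid z). \tag{2}$$

By (1), an episode run under $\pi_t$ has these properties. Samples with $\alpha_t(z)=0$ are not used and may be given fixed values.

For prediction, the goal is drawn from a fixed high-level policy $\pi^h$ as part of the sample. Rates and samples are then indexed by $x$, and (2) is read with $r_t$ and $P_t$ averaged over $\omega\sim\pi^h(\cdot\mid x)$.

**Theorem 2** (Convergence). *Consider the finite hierarchy of Section 3, under Assumption 1 and with samples satisfying (2). Suppose that, with probability 1 (w.p. 1), $\pi_t$ converges to a fixed low-level policy $\pi_\infty$, for example an optimal one.*

1. *If $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ w.p. 1 for every $x$, then the TD(0) iterates*
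$$V_{t+1}(x)=V_t(x)+\alpha_t(x)\big(R_t(x)+\beta V_t(Y_t(x))-V_t(x)\big)$$
*converge w.p. 1, from any $V_0$, to the value function of $\pi^h$ in $M^h(\pi_\infty)$.*

2. *If $\sum_t\alpha_t(z)=\infty$ and $\sum_t\alpha_t(z)^2<\infty$ w.p. 1 for every $z$, then the Q-learning iterates*
$$Q_{t+1}(z)=Q_t(z)+\alpha_t(z)\Big(R_t(z)+\beta\max_{\omega}Q_t(Y_t(z),\omega)-Q_t(z)\Big)$$
*converge w.p. 1, from any $Q_0$, to the optimal action value function $Q^*$ of $M^h(\pi_\infty)$.*

*Proof.* We use one textbook fact [17, Chapter 12].

> **(M)** Let $d_t$ be square integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E[d_t\mid\mathcal F_t]=0$. If $\sum_t\mathbb E[d_t^2\mid\mathcal F_t]<\infty$ w.p. 1, then $\sum_td_t$ converges w.p. 1.

Indeed, for an integer $k\ge1$, keep $d_t$ only while $\sum_{s\le t}\mathbb E[d_s^2\mid\mathcal F_s]\le k$. The partial sums form a martingale with second moments at most $k$, so they converge w.p. 1. On almost every path, some $k$ keeps all the terms.

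The argument for assertion 2 uses the hierarchy only through (2) and the convergence of $r_t$ and $P_t$. Averaging over $\pi^h$ preserves this convergence, so assertion 1 is the one-action case of the same argument. We prove assertion 2.

**Step 1: the noise series converges.** Put $V^*(y)=\max_\omega Q^*(y,\omega)$ and

$$m_t=r_t+\beta P_tV^*,\qquad \xi_t(z)=R_t(z)+\beta V^*(Y_t(z))-m_t(z).$$

By Theorem 1 and the Bellman equation, $m_t\to Q^*$ w.p. 1. By (2), the variable $\alpha_t(z)\xi_t(z)$ has conditional mean zero and conditional second moment at most $2(C+\|V^*\|^2)\,\alpha_t(z)^2$. By (M), w.p. 1 the tails

$$T_t(z)=\sum_{s\ge t}\alpha_s(z)\xi_s(z)$$

exist and tend to $0$.

Fix a sample path on which $m_t\to Q^*$, $T_t\to0$ and $\sum_t\alpha_t(z)=\infty$ for all $z$. We take no further expectations, so the dependence of $T_t$ on the future is harmless.

**Step 2: adding the tail cancels the noise.** Put $V_t(y)=\max_\omega Q_t(y,\omega)$ and

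$$D_t=Q_t-Q^*+T_t .$$

Omitting the argument $z$, we have

$$\begin{aligned}
Q_{t+1}&=(1-\alpha_t)Q_t+\alpha_t\big(\beta(V_t-V^*)(Y_t)+m_t+\xi_t\big),\\
T_{t+1}&=(1-\alpha_t)T_t+\alpha_t\,(T_t-\xi_t).
\end{aligned}$$

Adding the two lines and subtracting $Q^*$ gives

$$D_{t+1}=(1-\alpha_t)D_t+\alpha_t\big(\beta(V_t-V^*)(Y_t)+m_t-Q^*+T_t\big).$$

Since $\|V_t-V^*\|\le\|Q_t-Q^*\|\le\|D_t\|+\|T_t\|$, it follows that

$$|D_{t+1}(z)|\le(1-\alpha_t(z))\,|D_t(z)|+\alpha_t(z)\big(\beta\|D_t\|+\varepsilon_t\big), \tag{3}$$

where $\varepsilon_t=\|m_t-Q^*\|+2\|T_t\|\to0$.

**Step 3: the shifted error vanishes.** Choose $B\ge\|D_0\|$ so large that $\beta B+\varepsilon_t\le B$ for all $t$. By (3) and induction, $\|D_t\|\le B$. Hence $L=\limsup_t\|D_t\|$ is finite.

Let $c>\beta L$. From some time $N$ on, $\beta\|D_t\|+\varepsilon_t\le c$. For $t\ge N$, (3) then gives

$$|D_{t+1}(z)|-c\;\le\;(1-\alpha_t(z))\big(|D_t(z)|-c\big)\;\le\;\cdots\;\le\;B\prod_{s=N}^{t}(1-\alpha_s(z)).$$

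The product tends to $0$ because $\sum_s\alpha_s(z)=\infty$. As $Z$ is finite, $L\le c$. Thus $L\le\beta L$, which forces $L=0$. Finally, $Q_t-Q^*=D_t-T_t\to0$. ∎

The limit $\pi_\infty$ may also be random, as can happen when the low level has several optimal policies. Define $Q^*$ and $V^*$ path by path. Only the use of (M) needs attention, because $V^*$ may now depend on the future. Write

$$\xi_t(z)=\big[R_t(z)-r_t(z)\big]+\beta\sum_{y}V^*(y)\big[\mathbf 1\{Y_t(z)=y\}-P_t(y\mid z)\big]$$

and apply (M) to each bracket multiplied by $\alpha_t(z)$. A finite linear combination of convergent series converges whatever its coefficients are, so the rest of the proof is unchanged.

## 6 Discussion

**Extension to $n$-level hierarchies.** The terms in the proof of Theorem 1 are polynomials jointly in $(\pi,P,r)$, and the series converge uniformly when $r$ is bounded. The high-level model is therefore jointly continuous in the policy and the model beneath it. The bound (1) also passes from each level to the next. Suppose we stack finitely many levels, each satisfying Assumption 1, and the policies below the top converge. By induction, the top-level model converges. Theorem 2 then holds at the top level, under the same conditions on samples and learning rates.

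**Comparison with previous results.** The proof in [3] measures noise at the current iterate, so its variance bound grows with $\|Q_t\|$. The lemma it cites [14] builds on the theorem of Jaakkola, Jordan and Singh [8]. That theorem and the parallel one of Tsitsiklis [16] handle the growing variance by rescaling arguments. Dietterich [7] uses a result of the same family for MAXQ hierarchies. In our proof, boundedness is the first line of Step 3. We also avoid the matrix inverses of [3] and the optimal value functions of the intermediate MDPs $M^h(\pi_t)$.

The closest proof is that of Szepesvári and Littman [15], to whom we owe the idea of freezing the target at the solution. They run a second learning process with the frozen target, obtain its convergence from an averaging theorem of Robbins–Monro type, and then prove that the two processes merge. Kara and Yüksel [9] also measure noise at the solution and need no separate boundedness theorem. They allow non-Markovian data, restrict the learning rates to reciprocal visit counts, and split the error into three recursions.

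Both proofs first have to show that an average of the form $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t$ tends to zero. We replace $W_t$ by $-T_t$, which tends to zero because it is the tail of a convergent series. The only cost is the extra term $\alpha_tT_t$ in Step 2, and $\varepsilon_t$ absorbs it along with the drift of the hierarchy. Two convergence arguments thus become one. The averaging theorem is no longer an input: it is the case $\beta=0$ of the proof.

Other elementary treatments also retain an averaging stage. Regehr and Ayoub [13] treat a stationary MDP with deterministic rewards through an action-replay process, and cite the Robbins–Monro theorem. The survey [1] passes from a convergent martingale series to a weighted noise average. Chandak [5] subtracts $W_t$ from the iterates to obtain finite-time bounds.

We do not claim the individual devices as new. Correcting an iterate by a sum of future noise is classical in stochastic approximation [10], and Step 3 is a compact form of the standard argument for asynchronous contractions [2]. Our contribution is to combine them with the frozen target into the proof above.

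The authors of [3] later extended their work to convergently non-stationary environments and learned features [4]. We have not examined the proofs in that version. Manenti and Iannelli [11] use two-timescale methods for a different feudal model, in which each level depends on the other and low-level convergence is proved rather than assumed. Theorem 2 does not imply their result.

## 7 Conclusion

The convergence theorem of [3] follows from continuity of the high-level model, convergence of one martingale series per state–goal pair, and the deterministic inequality (3). The same proof covers independent episode lengths with a finite second moment and random limits of the low-level policy. It is tabular and asymptotic. A natural next step is to derive rates from (3), in which $\varepsilon_t$ already separates the sampling error from the error due to the low level.

## References

[1] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

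[2] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] D. S. Carvalho, F. S. Melo and P. A. Santos. Theoretical remarks on feudal hierarchies and reinforcement learning. *ECAI*, 2023. doi:10.3233/FAIA230290.

[4] D. S. Carvalho, P. A. Santos and F. S. Melo. Reinforcement learning in convergently non-stationary environments: Feudal hierarchies and learned representations. *Artificial Intelligence* 347, 104382, 2025.

[5] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

[6] P. Dayan and G. E. Hinton. Feudal reinforcement learning. *Advances in Neural Information Processing Systems* 5, 1993.

[7] T. G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research* 13, 227–303, 2000.

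[8] T. Jaakkola, M. I. Jordan and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation* 6, 1185–1201, 1994.

[9] A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, 2023.

[10] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[11] M. Manenti and A. Iannelli. Convergence and stability of Q-learning in hierarchical reinforcement learning. arXiv:2511.17351, 2025.

[12] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[13] M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

[14] S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 287–308, 2000.

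[15] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation* 11, 2017–2060, 1999.

[16] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202, 1994.

[17] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
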